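\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\Proj}{\mathcal P}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\trans}{^{\mathsf T}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\tr}{tr}

\title{Gaussian Limits for SGD\\by a Bounded Change of Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stationary error of least-squares SGD can lack every positive moment and still be asymptotically Gaussian. \citet{liwu2026} obtained the Gaussian limit, together with an Ornstein--Uhlenbeck process limit, from a second design moment and a projective score condition. We give a simpler proof of their theorem under the same assumptions. A bounded change of variables brings each update matrix within $ar_i$ of a deterministic contraction, where $a$ is the step and $\E r_i$ is arbitrarily small. The triangle inequality then gives pathwise stability and couples the stationary trajectory to an autoregression with constant coefficients. This one estimate replaces separate arguments for block products, finite windows, the remote past and process convergence. It also yields their sharp total-variation expansion at the endpoint of four design moments.
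\end{abstract}

\section{Introduction}
With a small constant step, stochastic gradient descent (SGD) settles into fluctuations that resemble an Ornstein--Uhlenbeck (OU) process. Proofs of this fact usually begin by bounding a moment of the iterate. \citet{liwu2026} showed that dependent data can make all such moments infinite, and that the limit holds nonetheless. We show that their theorem follows from an estimate on a single update.

The recursion is least-squares SGD with step $a>0$,
\begin{equation}\label{eq:model}
Y_i=X_i\trans\beta^*+Z_i,\qquad
\beta_i=\beta_{i-1}+aX_i(Y_i-X_i\trans\beta_{i-1}).
\end{equation}
Each update multiplies the error by $I-aH_i$, where $H_i=X_iX_i\trans$ has mean $H\succ0$. These factors are unbounded, do not commute, and may be correlated with the noise. In dimension two or more, none of them is a strict contraction.

The idea is easiest to see when $H_i-H=g_i-g_{i-1}$ for a bounded stationary sequence $(g_i)$. In that case
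\[
(I+ag_i)(I-aH_i)(I+ag_{i-1})^{-1}=e^{-aH}+O(a^2),
\]
so a change of coordinates of size $O(a)$ removes the randomness of the factors to first order. In general the identity $H_i-H=g_i-g_{i-1}$ has no solution. However, the mean ergodic theorem provides a bounded $(g_i)$ that satisfies it up to an arbitrarily small error in $L^1$. Such an error is harmless, because in the new coordinates it multiplies an auxiliary process that does have moments.

\paragraph{Gaussian limits at a constant step.}
OU limits for constant-gain algorithms go back to \citet{kushner1981} and \citet{kushner1984}. Comparison with a simpler recursion driven by the same noise is also a standard method \citep{aguech2000}. Recent quantitative versions treat iid data \citep{keslin2026} and Markov data \citep{seo2026,zhang2026}, in settings where the iterate has finite moments. \citet{gyorfi1996} study constant-gain linear regression under ergodic observations. The closest work is \citet{liwu2026}, to whom the main theorem is due. They analyze the random matrix products and then integrate them against the score. Table~\ref{tab:comparison} compares their proof with ours.

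\paragraph{Averaging by a change of variables.}
Near-identity transformations are the classical tool of averaging theory \citep{bogoliubov1961}; for discrete-time adaptive systems see \citet{bai1988} and \citet{solo1995}. Perturbed Lyapunov functions and Poisson equations play the same role in stochastic approximation \citep{kushneryin2003}. Approximation by bounded coboundaries is familiar from proofs of the ergodic theorem \citep{krengel1985}. Our contribution is to combine these devices into a stationary coupling that needs neither a mixing rate for the design nor a moment of the iterate.

\paragraph{Route through the results.}
The main theorem is the stationary Gaussian and OU limit (Theorem~\ref{thm:clt}). It rests on pathwise stability (Theorem~\ref{thm:stability}) and the coupling (Proposition~\ref{prop:coupling}). Appendices~\ref{app:stability}--\ref{app:coupling} prove all three in full, including the classical facts about the score. Section~\ref{sec:gaussian} and Appendix~\ref{app:gaussian} are a supplement on total variation and on an example without moments; the main proof does not use them. No result of \citet{liwu2026} is assumed.

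\section{Model and assumptions}\label{sec:model}
We keep the setting of \citet{liwu2026}. Fix iid innovations $(\varepsilon_i)_{i\in\mathbb Z}$, and call a sequence \emph{causal} if its $i$th term is a fixed measurable function of $(\ldots,\varepsilon_{i-1},\varepsilon_i)$. Causal sequences are jointly stationary and ergodic. The data $(X_i,Z_i)\in\R^p\times\R$ are causal. Put $\F_i=\sigma(\varepsilon_j:j\le i)$ and $\Proj_i=\E(\cdot\mid\F_i)-\E(\cdot\mid\F_{i-1})$. We write $\norm{\cdot}$ for the Euclidean or operator norm, $\norm{\cdot}_{\mathrm F}$ for the Frobenius norm, and $\norm{\cdot}_q$ for the $L^q$ norm. The error $e_i=\beta_i-\beta^*$ obeys
\begin{equation}\label{eq:error}
e_i=(I-aH_i)e_{i-1}+a\xi_i,\qquad H_i=X_iX_i\trans,\qquad \xi_i=X_iZ_i.
\end{equation}

\begin{assumption}[Design]\label{ass:D}
$X_0\in L^2$, and the smallest eigenvalue $\lambda$ of $H=\E H_0$ is positive.
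\end{assumption}
\begin{assumption}[Score]\label{ass:S}
$\xi_0$ is centered and square integrable, and $\Theta=\sum_{k\ge0}\norm{\Proj_0\xi_k}_2<\infty$.
\end{assumption}

The backward products are $P_j(a)=(I-aH_0)(I-aH_{-1})\cdots(I-aH_{1-j})$, with empty products equal to $I$. The covariances in the limit are
\[
\Omega=\sum_{k\in\mathbb Z}\E\xi_0\xi_k\trans,\qquad
V=\int_0^\infty e^{-tH}\Omega e^{-tH}\,dt.
\]
The series converges absolutely (Lemma~\ref{lem:score}), and $V$ is the solution of $HV+VH=\Omega$. Given a standard Brownian motion $W$ in $\R^p$, let $U$ be the stationary OU process
\begin{equation}\label{eq:ou}
dU_t=-HU_t\,dt+\Omega^{1/2}dW_t,\qquad U_0\sim N_p(0,V)\text{ independent of }W.
\end{equation}

\section{Stationary limits through a coupling}\label{sec:results}
The first two statements are Theorems 4.1 and 4.2 of \citet{liwu2026}. We begin with the one that constructs the stationary error.

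\begin{theorem}[Pathwise stability]\label{thm:stability}
Let Assumption~\ref{ass:D} hold and fix $c\in(0,\lambda)$. There are a constant $a_0>0$ and a finite random variable $L\ge0$ such that, outside a single null set,
\begin{equation}\label{eq:stability}
\norm{P_j(a)}\le4e^{aL}e^{-caj}\qquad(j\ge0,\ 0<a\le a_0).
\end{equation}
Suppose also that $\E\log(1+\norm{\xi_0})<\infty$, and let $0<a\le a_0$. Then exactly one solution $(e_i^{(a)})$ of \eqref{eq:error} is stationary jointly with the data. It is causal and is given by the almost surely absolutely convergent series
\begin{equation}\label{eq:series}
e_0^{(a)}=a\sum_{j\ge0}P_j(a)\xi_{-j}.
\end{equation}
Every solution started from a finite $e_0$ satisfies $e_n-e_n^{(a)}\to0$ almost surely.
\end{theorem}

The prefactor in \eqref{eq:stability} is at most $K=4e^{a_0L}$, which gives the form stated by Li and Wu. Their statement provides some $c>0$; here every $c<\lambda$ is allowed.

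\begin{theorem}[Stationary Gaussian and OU limits]\label{thm:clt}
Let Assumptions~\ref{ass:D}--\ref{ass:S} hold, and let $0<T<\infty$. As $a\downarrow0$,
\[
\bigl(a^{-1/2}e^{(a)}_{\lfloor t/a\rfloor}\bigr)_{0\le t\le T}\Rightarrow(U_t)_{0\le t\le T}
\]
in $D([0,T],\R^p)$ with the Skorokhod $J_1$ topology. In particular, $a^{-1/2}e_0^{(a)}\Rightarrow N_p(0,V)$. No moment of $e_0^{(a)}$ is required.
\end{theorem}

We prove this by comparing $u_i=a^{-1/2}e_i^{(a)}$ with the stationary autoregression
\begin{equation}\label{eq:v}
v_i=e^{-aH}v_{i-1}+\sqrt a\,\xi_i=\sqrt a\sum_{j\ge0}e^{-ajH}\xi_{i-j}.
\end{equation}
Its coefficients are deterministic, and its OU limit is classical.

\begin{proposition}[Coupling with the averaged recursion]\label{prop:coupling}
Under Assumptions~\ref{ass:D}--\ref{ass:S}, for each finite $T$,
\[
\max_{0\le i\le T/a}\norm{u_i-v_i}\longrightarrow0\quad\text{in probability as }a\downarrow0.
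\]
\end{proposition}

\section{Total variation and an example without moments}\label{sec:gaussian}
The change of variables also recovers the results for Gaussian regression errors in Theorems 4.3, 5.1 and 5.2 of \citet{liwu2026}. For $R\succeq0$ put $\gamma(R)=N_p(0,\sigma^2(I+R)/2)$, and define
\[
\mathcal R_a=a^2\sum_{j\ge0}P_j(a)H_{-j}^2P_j(a)\trans,\qquad
J=\int_0^\infty e^{-tH}\E(H_0^2)e^{-tH}\,dt,
\]
the latter when $X_0\in L^4$. For a causal sequence $x$, let $\delta_{x,q}(k)$ be the $L^q$ norm of the change in $x_k$ when $\varepsilon_0$ is resampled \citep{wu2005}.

\begin{theorem}[Total-variation expansion]\label{thm:tv}
Let Assumption~\ref{ass:D} hold, and let the $Z_i$ be iid $N(0,\sigma^2)$, $\sigma>0$, independent of the design. Write $\mu_a$ for the law of $u_0$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Given the design, $u_0$ has law $\gamma(\mathcal R_a)$, and $d_{\TV}(\gamma(\mathcal R_a),\gamma(0))\le\norm{\mathcal R_a}_{\mathrm F}/(2\sqrt2)\to0$ almost surely. Hence $d_{\TV}(\mu_a,\gamma(0))\to0$.
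\item If $X_0\in L^4$, then $\mathcal R_a/a\to J$ almost surely.
\item If moreover $\sum_{k\ge0}\delta_{H,2}(k)<\infty$, then, with $G\sim N_p(0,I)$,
\[
d_{\TV}(\mu_a,\gamma(aJ))=o(a),\qquad
a^{-1}d_{\TV}(\mu_a,\gamma(0))\to\tfrac14\E|G\trans JG-\tr J|>0.
\]
\end{enumerate}
\end{theorem}

Li and Wu prove (iii) when $H_0\in L^q$ and $\sum_k\delta_{H,q}(k)<\infty$ for some $q>2$. The statement above includes $q=2$.

Their refresh design shows why a proof must avoid iterate moments. Take independent iid sequences $B_i\sim\mathrm{Bernoulli}(\rho)$ and $G_i\sim N(0,1)$ with $0\le\rho<1$, and let $X_i=B_iX_{i-1}+(1-B_i)G_i$ be stationary.

\begin{corollary}[Refresh design; Li and Wu, Theorem 3.1]\label{cor:refresh}
Let the $Z_i$ be iid, centered and independent of this design, with variance $\sigma^2\in(0,\infty)$. The stationary error exists for $0<a<2/3$. If $\rho>0$, then $\E|e_0^{(a)}|^s=\infty$ for all $s>0$. If $\rho=0$, then $\E(e_0^{(a)})^2=a\sigma^2/(2-3a)$. In both cases $u_0\Rightarrow N(0,\sigma^2/2)$. For Gaussian errors, all parts of Theorem~\ref{thm:tv} apply, with $J=3/2$.
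\end{corollary}

\section{Proof mechanism: a bounded change of variables}\label{sec:mechanism}
All cancellation in the design is used once, in choosing coordinates. All cancellation in the score is used on \eqref{eq:v}. The coupling between the two then needs only norm bounds.

\paragraph{The one-step estimate.}
Given $\eta>0$, we construct a bounded causal sequence $(g_i)$ such that, with $Q_i=I+ag_i$ and $a$ small,
\[
M_i=Q_i(I-aH_i)Q_{i-1}^{-1}\quad\text{satisfies}\quad
\norm{M_i-e^{-aH}}\le ar_ie^{-\lambda a},\qquad \E r_0<\eta.
\]
Boundedness of $g_i$ keeps the term of order $a^2$ linear in $\norm{H_i}$, so an integrable $H_0$ suffices. The estimate gives $\norm{M_i}\le e^{a(r_i-\lambda)}$. The $Q_i$ cancel inside a product, and \eqref{eq:stability} follows from the ergodic theorem for the scalars $r_i$.

\paragraph{The coupling.}
The discrepancy $y_i=Q_iu_i-v_i$ solves
\begin{equation}\label{eq:y}
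y_i=M_iy_{i-1}+f_i,\qquad f_i=(M_i-e^{-aH})v_{i-1}+a^{3/2}g_i\xi_i.
\end{equation}
The forcing $f_i$ does not involve the SGD iterate. The recursion has a memory of order $1/a$, so the two parts of the forcing accumulate to order $\eta$ and $\sqrt a$. We let $a\downarrow0$ and then $\eta\downarrow0$.

\begin{table}[ht]\centering\small
\caption{The two proofs of Theorem~\ref{thm:clt}. Numbers in the middle column refer to \citet{liwu2026}.}\label{tab:comparison}
\begin{tabular}{p{.2\linewidth}p{.42\linewidth}p{.28\linewidth}}
\toprule
Step & Li and Wu & This paper\\
\midrule
Contraction & Truncated inequality for blocks of factors (Lemma A.2) & One-step estimate\\
Limit of the products & Abel summation and discrete Gronwall (Lemma C.2) & Not needed\\
Weighted score sums & Continuity principle for random integrands of bounded variation (Appendix C.1) & The weights are deterministic\\
Remote past of SGD & Abel summation, dyadic blocks and localization (Lemma C.3) & Included in the coupling\\
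Process limit & Second argument with two-parameter transition matrices (Appendix C.3) & Included in the coupling\\
Score partial sums & Martingale approximation (Lemma B.1) & The same classical input\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}
The bound on the coupling error shows why heavy tails do not affect the limit. Amplification by rare stretches of the design enters through the factor $e^{aL}$. This factor may have no moments, but it tends to one almost surely and is never integrated.

The main proof does not use that $H_i$ is positive semidefinite or of rank one. It applies to \eqref{eq:error} with any causal integrable matrices whose mean is symmetric and positive definite. Like the original proof, it gives no rate for general dependent scores. A rate would require quantitative control of the ergodic averages used to choose $g_i$, and of the invariance principle for the score.

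\appendix

\section{The change of variables and pathwise stability}\label{app:stability}

\begin{lemma}[One-step estimate]\label{lem:step}
Let Assumption~\ref{ass:D} hold and let $\eta>0$. There are constants $b<\infty$ and $a_\eta\in(0,1]$, causal matrices $g_i$ with $\norm{g_i}\le b$, and causal scalars $r_i\ge0$ with $\E r_0<\eta$, such that the following holds for every $0<a\le a_\eta$. The matrices $Q_i=I+ag_i$ and their inverses have norm at most $2$, and $M_i=Q_i(I-aH_i)Q_{i-1}^{-1}$ satisfies
\begin{equation}\label{eq:step}
\norm{M_i-e^{-aH}}\le ar_ie^{-\lambda a},\qquad \norm{M_i}\le e^{a(r_i-\lambda)}.
\end{equation}
\end{lemma}
\begin{proof}
For $m\ge1$, the sequence $\tilde g_i=\sum_{j=0}^{m-1}(1-j/m)(H_{i-j}-H)$ satisfies
\[
H_i-H-(\tilde g_i-\tilde g_{i-1})=\frac1m\sum_{j=1}^m(H_{i-j}-H).
\]
By the $L^1$ ergodic theorem, we can fix $m$ so that the right side has expected norm below $\eta/4$. Obtain $g_i$ by clipping each entry of $\tilde g_i$ to $[-b/p,b/p]$. Then $\norm{g_i}\le b$, and $g_i\to\tilde g_i$ in $L^1$ as $b\to\infty$. So we can fix $b$ such that
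\[
\Delta_i=H_i-H-(g_i-g_{i-1})\quad\text{has}\quad\E\norm{\Delta_0}<\eta/4.
\]
Write $e^{-aH}=I-aH+a^2F_a$, where $\norm{F_a}\le\norm H^2/2$. Multiplying out gives
\[
Q_i(I-aH_i)-e^{-aH}Q_{i-1}=-a\Delta_i+a^2\bigl(Hg_{i-1}-g_iH_i-F_aQ_{i-1}\bigr).
\]
For $a\le1$, the last bracket has norm at most $C_b(1+\norm{H_i})$, where $C_b$ depends only on $b$ and $H$. Put
\begin{equation}\label{eq:r}
r_i=4\norm{\Delta_i}+4a_\eta C_b(1+\norm{H_i}),
\end{equation}
with $a_\eta\le1$ so small that $\E r_0<\eta$, $a_\eta b\le1/2$ and $e^{\lambda a_\eta}\le2$. For $a\le a_\eta$ we then have $\|Q_i^{\pm1}\|\le2$. Multiplying the identity on the right by $Q_{i-1}^{-1}$ gives $\norm{M_i-e^{-aH}}\le ar_i/2\le ar_ie^{-\lambda a}$. Since $\norm{e^{-aH}}=e^{-\lambda a}$, also $\norm{M_i}\le e^{-\lambda a}(1+ar_i)\le e^{a(r_i-\lambda)}$.
\end{proof}

Because $\E r_0<\eta$, the ergodic theorem shows that
\begin{equation}\label{eq:L}
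L=\sup_{j\ge0}\sum_{l=0}^{j-1}(r_{-l}-\eta)
\end{equation}
is finite almost surely. It depends on $\eta$ but not on $a$. From \eqref{eq:step} and $r_i\ge0$,
\begin{equation}\label{eq:Mprod}
\norm{M_{-k}M_{-k-1}\cdots M_{1-j}}\le e^{aL+\eta aj-\lambda a(j-k)}\qquad(0\le k\le j).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:stability}]
Take $\eta=\lambda-c$ and $a_0=a_\eta$. Since $P_j(a)=Q_0^{-1}M_0\cdots M_{1-j}Q_{-j}$, the case $k=0$ of \eqref{eq:Mprod} gives \eqref{eq:stability}.

The rest is the usual argument for affine recursions \citep{brandt1986}. The logarithmic moment and Borel--Cantelli give $\log(1+\norm{\xi_{-j}})=o(j)$ almost surely. Thus \eqref{eq:series} converges absolutely, and its shifts form a causal solution. Any stationary solution $\tilde e$ satisfies
\[
\tilde e_0=a\sum_{j<n}P_j(a)\xi_{-j}+P_n(a)\tilde e_{-n}.
\]
The last term tends to zero in probability, because the law of $\tilde e_{-n}$ does not depend on $n$. This proves uniqueness. Finally, $e_n-e_n^{(a)}=Q_n^{-1}M_n\cdots M_1Q_0(e_0-e_0^{(a)})$. The matrix here has norm at most $4\exp\{a\sum_{i=1}^n(r_i-\lambda)\}$, which tends to zero almost surely since $\E r_0<\lambda$.
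\end{proof}

\section{The score and the averaged recursion}\label{app:score}
Both lemmas in this appendix are classical in substance, and neither involves random matrices. The first is Hannan's invariance principle \citep{hannan1979,dedecker2007,wu2007}. We derive it from the martingale invariance principle, which reads as follows. If $(D_i)$ is a stationary ergodic sequence of square-integrable martingale differences in $\R^p$, then $\sqrt a\sum_{1\le i\le t/a}D_i\Rightarrow(\E D_0D_0\trans)^{1/2}W_t$ in $D([0,T],\R^p)$ for each $T$. See \citet[Theorem 18.3]{billingsley1999} and, for vectors, \citet[Theorem 7.1.4]{ethier1986}.

For a sequence $x$, write $[x]_n=n^{-1/2}\bigl(\E\max_{j\le n}\norm{x_1+\cdots+x_j}^2\bigr)^{1/2}$. This is a seminorm.

\begin{lemma}[Score partial sums]\label{lem:score}
Let $\xi$ be any causal sequence satisfying Assumption~\ref{ass:S}. The series defining $\Omega$ converges absolutely, $[\xi]_n\le2\Theta$, and there are causal martingale differences $D_i$ with $\E D_0D_0\trans=\Omega$ and $[\xi-D]_n\to0$. Consequently $w_a(t)=\sqrt a\sum_{1\le i\le t/a}\xi_i$ converges weakly to $\Omega^{1/2}W$ in $D([0,T],\R^p)$ for each $T$.
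\end{lemma}
\begin{proof}
For each $k\ge0$, the variables $D_i^k=\Proj_i\xi_{i+k}$ are martingale differences in $i$, with $L^2$ norm $\theta_k=\norm{\Proj_0\xi_k}_2$. Since $\bigcap_i\F_i$ is trivial, $\xi_i=\sum_kD_{i-k}^k$ in $L^2$. Put $D_i=\sum_kD_i^k$. By orthogonality, $\E\xi_0\xi_l\trans$ is the sum of $\E D_0^k(D_0^{k'})\trans$ over $k'-k=l$. The sum over $l$ therefore converges absolutely to $\E D_0D_0\trans$.

Doob's inequality bounds both $[D^k]_n$ and $[D^k_{\cdot-k}]_n$ by $2\theta_k$, so $[\xi]_n\le2\Theta$. For fixed $k$, the first $n$ partial sums of $D^k_{i-k}-D_i^k$ telescope and have norm at most $2k\max_{-k<i\le n}\|D_i^k\|$. A maximum of $n+k$ identically distributed $L^2$ variables is $o(\sqrt n)$ in $L^2$. Hence $[\xi-D]_n\le\sum_k[D^k_{\cdot-k}-D^k]_n\to0$ by dominated convergence. The martingale invariance principle for $D$ gives the last claim.
\end{proof}

The second lemma uses the continuous-mapping argument for nearly integrated autoregressions \citep{phillips1987}. From now on $\kappa=\lambda/3$.

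\begin{lemma}[Averaged recursion]\label{lem:v}
Under Assumptions~\ref{ass:D}--\ref{ass:S}, $(v_{\lfloor t/a\rfloor})_{t\le T}\Rightarrow(U_t)_{t\le T}$ in $D([0,T],\R^p)$. Moreover,
\[
\Gamma_a=\sup_{j\ge0}e^{-\kappa aj}\norm{v_{-j}}\quad\text{satisfies}\quad\sup_{0<a\le1}\E\Gamma_a<\infty.
\]
\end{lemma}
\begin{proof}
Constants $C$ do not depend on $a\le1$. Expanding \eqref{eq:v} gives
\[
\E\norm{v_0}^2\le pa\sum_{j\ge0}e^{-\lambda aj}\sum_{l\in\mathbb Z}\norm{\E\xi_0\xi_l\trans}\le C.
\]
Define $\Psi w(t)=w(t)-\int_0^tHe^{-(t-s)H}w(s)\,ds$. Integrating each jump of $w_a$ separately shows that $\Psi w_a(t)=\sqrt a\sum_{1\le k\le t/a}e^{-(t-ak)H}\xi_k$. Thus
\begin{equation}\label{eq:Psi}
v_i=e^{-aiH}v_0+\Psi w_a(ai)\quad(i\ge0),\qquad
U_t=e^{-tH}U_0+\Psi(\Omega^{1/2}W)(t),
\end{equation}
where the second formula is the pathwise solution of \eqref{eq:ou}. The first formula and $[\xi]_n\le2\Theta$ give $\E\max_{0\le i<\lceil1/a\rceil}\norm{v_i}\le C$. Cutting the past into intervals of length $\lceil1/a\rceil$ and using stationarity, we get $\E\Gamma_a\le C\sum_{k\ge0}e^{-\kappa k}$.

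For the limit, fix $n\ge1$ and put $i_a(t)=\lceil n/a\rceil+\lfloor t/a\rfloor$. Then $ai_a(t)\to n+t$ uniformly. On each compact interval $\Psi$ is continuous in the uniform norm, and $J_1$ convergence to a continuous path is uniform. So Lemma~\ref{lem:score} and the extended continuous mapping theorem give
\[
\Psi w_a(ai_a(\cdot))\Rightarrow\Psi(\Omega^{1/2}W)(n+\cdot)\quad\text{in }D([0,T],\R^p).
\]
By \eqref{eq:Psi}, the left side is uniformly within $e^{-\lambda n}\norm{v_0}$ of $v_{i_a(\cdot)}$, which has the law of $v_{\lfloor\cdot/a\rfloor}$. The right side is uniformly within $e^{-\lambda n}\norm{U_0}$ of $U_{n+\cdot}$, which has the law of $U$. Hence each bounded Lipschitz function $\varphi$ on $D([0,T],\R^p)$ satisfies
\[
\limsup_{a\downarrow0}\bigl|\E\varphi(v_{\lfloor\cdot/a\rfloor})-\E\varphi(U)\bigr|\le C_\varphi e^{-\lambda n}.
\]
Let $n\to\infty$.
\end{proof}

\section{The coupling and the main theorem}\label{app:coupling}
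For a nonnegative stationary sequence $x$ and $0<a\le1$, write
\begin{equation}\label{eq:abel}
A_a(x)=a\sum_{j\ge0}e^{-\kappa aj}x_{-j},\qquad\text{so that}\qquad \E A_a(x)\le(1+1/\kappa)\,\E x_0.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:coupling}]
By joint stationarity, it suffices to treat $m_a=\max_{0\le k\le T/a}\norm{u_{-k}-v_{-k}}$. Fix $\eta\in(0,\kappa]$, apply Lemma~\ref{lem:step}, and let $a\le\min(a_0,a_\eta)$. Multiplying \eqref{eq:error} by $a^{-1/2}Q_i$ gives
\[
Q_iu_i=M_iQ_{i-1}u_{i-1}+\sqrt a\,\xi_i+a^{3/2}g_i\xi_i.
\]
Subtracting \eqref{eq:v} shows that $y_i=Q_iu_i-v_i$ solves \eqref{eq:y}. By \eqref{eq:step}, its forcing satisfies
\[
\norm{f_{-j}}\le ar_{-j}\,e^{\kappa a(j+1)}\Gamma_a+a^{3/2}b\norm{\xi_{-j}}.
\]
For $0\le k\le T/a$ and $n>k$, iteration gives
\[
y_{-k}=\sum_{j=k}^{n-1}M_{-k}\cdots M_{1-j}\,f_{-j}+M_{-k}\cdots M_{1-n}\,y_{-n}.
\]
Since $\lambda-\eta\ge2\kappa$, the bound \eqref{eq:Mprod} gives $\norm{M_{-k}\cdots M_{1-j}}\le e^{aL+\lambda T}e^{-2\kappa aj}$. The sequence $y$ is stationary, so the last term vanishes in probability as $n\to\infty$. Therefore, almost surely,
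\begin{equation}\label{eq:key}
\max_{0\le k\le T/a}\norm{y_{-k}}\le e^{aL+\lambda T}\bigl\{e^{\kappa}\,\Gamma_aA_a(r)+b\sqrt a\,A_a(\norm\xi)\bigr\}.
\end{equation}
Also $u_i-v_i=Q_i^{-1}(y_i-ag_iv_i)$, so $m_a$ is at most twice the left side of \eqref{eq:key} plus $2abe^{\kappa T}\Gamma_a$.

Let $a\downarrow0$ with $\eta$ fixed, which also fixes $b$, $r$ and $L$. Then $e^{aL}\to1$ almost surely. The variables $\Gamma_a$, $A_a(r)$ and $A_a(\norm\xi)$ have bounded means, by Lemma~\ref{lem:v} and \eqref{eq:abel}. Hence
\[
m_a\le2e^{\lambda T+\kappa}\,\Gamma_aA_a(r)+o_P(1).
\]
By Cauchy--Schwarz, $\E\sqrt{\Gamma_aA_a(r)}\le\{\E\Gamma_a\,\E A_a(r)\}^{1/2}\le C\sqrt\eta$. Here $C$ does not depend on $\eta$, because $\Gamma_a$ does not. Markov's inequality now gives, for each $\epsilon>0$,
\[
\limsup_{a\downarrow0}\Prob(m_a>\epsilon)\le C_T\sqrt{\eta/\epsilon}.
\]
The left side does not depend on $\eta$. Let $\eta\downarrow0$.
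\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
By Proposition~\ref{prop:coupling}, the uniform distance on $[0,T]$ between $u_{\lfloor\cdot/a\rfloor}$ and $v_{\lfloor\cdot/a\rfloor}$ tends to zero in probability. The second process converges to $U$ by Lemma~\ref{lem:v}, so the first does too. Evaluation at $t=0$ is continuous and gives $u_0\Rightarrow N_p(0,V)$.
\end{proof}

\section{Proofs for Gaussian errors and the refresh design}\label{app:gaussian}
This appendix proves the supplementary results of Section~\ref{sec:gaussian}. The covariance identity, the localization on $\{aL\le1\}$ and the mechanism of the example are those of \citet{liwu2026}. The estimates in the next lemma replace their product limit and overshoot bound.

\begin{lemma}[Two consequences of the one-step estimate]\label{lem:extra}
Let Assumption~\ref{ass:D} hold.
\begin{enumerate}[label=(\alph*),leftmargin=*,nosep]
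\item $\zeta_a=\sup_{j\ge0}e^{\kappa aj}\norm{P_j(a)-e^{-ajH}}\to0$ almost surely as $a\downarrow0$.
\item If $X_0\in L^4$ and $\sum_k\delta_{H,2}(k)<\infty$, then $L$ in \eqref{eq:L} satisfies $\Prob(L>x)=o(1/x)$ as $x\to\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Take $\eta\le\kappa$ and write $t=aj$. Expanding each factor around $e^{-aH}$ and using \eqref{eq:step} and \eqref{eq:L},
\[
e^{\kappa t}\norm{M_0\cdots M_{1-j}-e^{-tH}}\le e^{-2\kappa t}(e^{aL+\eta t}-1)\le e^{aL}(aL+\eta/\kappa).
\]
Restoring the outer factors $Q_0^{-1}$ and $Q_{-j}$ adds $O(abe^{aL})$, uniformly in $j$. Thus $\limsup_a\zeta_a\le\eta/\kappa$. Let $\eta\downarrow0$ along a sequence.

(b) By \eqref{eq:r}, $r_i$ is a Lipschitz function of $(H_i,\ldots,H_{i-m})$. So $r_0\in L^2$ and $\sum_k\delta_{r,2}(k)<\infty$. Conditional Jensen gives $\norm{\Proj_0r_k}_2\le\delta_{r,2}(k)$, and Lemma~\ref{lem:score} applies to $r_i-\E r_0$. Let $S_n$ be the approximating martingale and $S_n^*=\max_{j\le n}|S_j|$. The variables $S_n^2/n$ converge in law and have the same mean as their limit, so they are uniformly integrable. By Doob's inequality, for each $\epsilon>0$,
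\[
n\Prob(S_n^*>\epsilon n)\le\epsilon^{-2}\,\E\bigl[S_n^2/n;\ S_n^*>\epsilon n\bigr]\longrightarrow0.
\]
Chebyshev's inequality gives the same conclusion for the maximal approximation error, which is $o(\sqrt n)$ in $L^2$. Each backward sum $T_j=\sum_{l=0}^{j-1}(r_{-l}-\E r_0)$, $j\le n$, is a difference of two forward sums started at $1-n$. Hence
\[
q_n=n\Prob\Bigl(\max_{j\le n}T_j>\epsilon n\Bigr)\longrightarrow0.
\]
Take $\epsilon=\min\{1,(\eta-\E r_0)/2\}$. If $L>n$, then $T_j>n+2\epsilon j$ for some $j$. The least $\ell\ge0$ with $j\le2^\ell n$ then satisfies $T_j>\epsilon2^\ell n$. So $n\Prob(L>n)\le\sum_{\ell\ge0}2^{-\ell}q_{2^\ell n}\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tv}]
We use two standard facts. First, Ces\`aro convergence implies Abel convergence. So for an integrable causal $x$ and $s>0$,
\begin{equation}\label{eq:abelergodic}
a\sum_{j\ge0}e^{-saj}x_{-j}\longrightarrow\E x_0/s\quad\text{almost surely and in }L^1.
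\end{equation}
Second, let $R,R'\succeq0$ and $R_t=R+t(R'-R)$. The density of $\gamma(R_t)$ is continuously differentiable in $t\in[0,1]$ as an element of $L^1$. Its derivative has norm $\frac12\E|G\trans\Lambda_tG-\tr\Lambda_t|$, where $\Lambda_t=(I+R_t)^{-1/2}(R'-R)(I+R_t)^{-1/2}$. The quadratic form has variance $2\norm{\Lambda_t}_{\mathrm F}^2\le2\norm{R'-R}_{\mathrm F}^2$, and total variation is half the $L^1$ distance. Thus
\begin{equation}\label{eq:gausstv}
d_{\TV}(\gamma(R),\gamma(R'))\le\frac{\norm{R-R'}_{\mathrm F}}{2\sqrt2},\qquad
\frac{d_{\TV}(\gamma(aJ),\gamma(0))}a\to\frac14\E|G\trans JG-\tr J|.
\end{equation}
Below, $h_i=\norm{H_i}$, and we use \eqref{eq:stability} with $c=\kappa$.

(i) Given the design, \eqref{eq:series} makes $u_0$ centered Gaussian with covariance $\sigma^2a\sum_jP_jH_{-j}P_j\trans$. Summing
\[
P_jP_j\trans-P_{j+1}P_{j+1}\trans=2aP_jH_{-j}P_j\trans-a^2P_jH_{-j}^2P_j\trans
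\]
identifies this covariance as $\sigma^2(I+\mathcal R_a)/2$. The series converge because $h_{-j}=o(j)$ almost surely. The same fact and \eqref{eq:abelergodic} give
\[
\norm{\mathcal R_a}\le16e^{2aL}A_a(h)\sup_{j\ge0}ae^{-\kappa aj}h_{-j}\longrightarrow0.
\]
Now apply \eqref{eq:gausstv}, and then bounded convergence.

(ii) Replacing $P_j$ by $e^{-ajH}$ changes $\mathcal R_a/a$ by at most $\zeta_a(2+\zeta_a)A_a(h^2)$, which tends to zero by Lemma~\ref{lem:extra}(a). In an orthonormal eigenbasis of $H$, with eigenvalues $\lambda_k$, the resulting matrix has entries $a\sum_je^{-(\lambda_k+\lambda_l)aj}(H_{-j}^2)_{kl}$. By \eqref{eq:abelergodic}, these tend to $(\E H_0^2)_{kl}/(\lambda_k+\lambda_l)=J_{kl}$.

(iii) Averaging \eqref{eq:gausstv} over the design gives
\[
a^{-1}d_{\TV}(\mu_a,\gamma(aJ))\le a^{-1}\Prob(L>1/a)+\E\bigl[\norm{\mathcal R_a/a-J}_{\mathrm F};\ aL\le1\bigr].
\]
The first term vanishes by Lemma~\ref{lem:extra}(b). On $\{aL\le1\}$ we have $\norm{\mathcal R_a/a}\le16e^2A_a(h^2)$, and this bound converges in $L^1$. So the second term vanishes by (ii) and uniform integrability. The limit in \eqref{eq:gausstv} and the triangle inequality give the constant, which is positive because $J\ne0$.
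\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:refresh}]
The design equals $G_k$ at the last time $k\le i$ with $B_k=0$. It is therefore causal for $\varepsilon_i=(B_i,G_i,Z_i)$, with standard Gaussian marginals. For $0<a<2/3$, Jensen's inequality gives $\E\log|1-aX_0^2|\le\frac12\log(1-2a+3a^2)<0$. By the ergodic theorem $P_j(a)$ decays exponentially, and \eqref{eq:series} is the stationary solution as in Appendix~\ref{app:stability}. If $\rho=0$, its terms are orthogonal, with variances $a^2\sigma^2(1-2a+3a^2)^j$ that sum to $a\sigma^2/(2-3a)$.

Let $\rho>0$. Replacing $Z_{-n}$ by an independent copy $Z'$ preserves the law of $e_0^{(a)}$ and changes its value by $aP_n(a)X_{-n}(Z'-Z_{-n})$. With probability $\rho^n$, independently of $X_{-n}$, no refresh occurs at times $1-n,\ldots,0$. On that event $P_n(a)=(1-aX_{-n}^2)^n$. Hence
\[
2^{s+1}\E|e_0^{(a)}|^s\ge a^s\,\E|Z'-Z_0|^s\;\E\bigl[|G_0|^s(\rho|1-aG_0^2|^s)^n\bigr].
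\]
The right side diverges as $n\to\infty$, since $\rho|1-aG_0^2|^s>1$ with positive probability.

The score is a martingale difference, $H=1$ and $\Omega=\sigma^2$, so Theorem~\ref{thm:clt} gives the weak limit. Resampling $\varepsilon_0$ can change $X_k$ only if $B_1=\cdots=B_k=1$. Thus $\delta_{X,q}(k)\le2\norm{G_0}_q\rho^{k/q}$ and $\delta_{H,q}(k)\le2\norm{G_0^2}_q\rho^{k/q}$ for all finite $q\ge1$. Theorem~\ref{thm:tv} therefore applies to Gaussian errors, with $J=\E G_0^4/2=3/2$.
\end{proof}

\end{document}
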